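# Generalization of Data-driven Loss Weighting across Denoising Models: Exact Minimizers and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven loss weighting (DLW) trains a network to predict the fidelity weight of a variational denoiser on $T$ source models, and then uses the network in other target models. The existing multi-model bound on its generalization error replaces every restored image by one gradient step. In this work, we prove a bound for the exact minimizers, with any number of convex and possibly nonsmooth regularizers. We then determine how the error decays when the sources are sampled from the family of targets. For general convex regularizers on $\mathbb R^M$, the optimal rate is $\min\{1,\sqrt{M/T}\}$. For local regularizers on a $k$-dimensional grid, such as total variation, the rate is $T^{-1/\max\{2,k\}}$ up to logarithmic factors. This rate does not depend on the image size, the network class, the data distribution or the number of targets. No learning rule attains a better exponent, even for weighted total variation. Thus the rate $T^{-1/2}$ suggested by the one-step approximation has the right exponent for planar images, but it fails for hyperspectral cubes, where the exponent is $1/3$.

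## 1. Introduction

A weighted variational model restores an image $X\in\mathbb R^M$ from a noisy observation $Y$ by computing

$$f_R(Y,W):=\arg\min_Z\ \tfrac12\|W\odot(Y-Z)\|^2+R(Z).\tag{1.1}$$

Here $R$ is a regularizer, and the positive weight $W$ says how far each entry of $Y$ is trusted. The DLW scheme of Rui, Cao, Zhao, Meng and Ng [1] takes $W=h(Y)$ for a network $h$. The network is trained by bilevel optimization with $T$ source regularizers and is then applied with $S$ target regularizers. Its excess risk on the targets is the generalization error $\mathbf E_g$.

The main theorem of [1] bounds $\mathbf E_g$ by a training error and a model divergence. The divergence is a linear combination of the expectations of

$$A_1=\big\|\Delta[\nabla R(Y)]\big\|,\qquad A_2=\big|\Delta[\|\nabla R(Y)\|^2]\big|,\tag{1.2}$$

where $\Delta$ denotes the source average minus the target average. That theorem concerns the surrogate $Y-W^{-2}\odot\nabla R(Y)$ rather than (1.1), which its authors list as a limitation. Its term $A_2$ also needs a correction (Remark 2.9). For the exact minimizer, [1] treats only $T=S=1$.

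Other related results fall into four groups. a) Excess risk bounds for bilevel learning [2, 3] treat exact minimizers, but train and test with the same variational model. b) Bounds for learning to learn [4, 5] allow new tasks, at the price of a task-level term that depends on the complexity of the hypothesis class. c) Pseudo-dimension bounds for hyperparameter tuning [6, 7] cover nonsmooth semi-algebraic problems. They grow with the number of hyperparameters, and (1.1) has $M$ of them. d) Liao, Shen and Xu [8] bound the error of a hyperparameter predictor transferred between denoisers. Their bound concerns the predicted parameters of a fixed predictor and gives no rate in $T$.

These results leave open how many source models are needed to learn a transferable weight function, and whether this number must grow with the image size. Our contributions are the following.

1. We bound $\mathbf E_g$ for exact minimizers, for all $T$ and $S$, and without differentiability (Theorem 2.7). The bound compares only averages over the two lists of models. It contains the single-model divergence bound of [1] as a special case.

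2. For sampled sources with local regularizers on a $k$-dimensional grid, we show that the model divergence is $O(T^{-1/\max\{2,k\}})$ up to logarithmic factors (Theorem 2.12). One draw of sources works for all networks and data distributions at once, and the constant is independent of $M$ and $S$. Without locality, the bound is $O(\sqrt{M/T})$.

3. We prove lower bounds for every learning rule (Theorem 3.2). They match the general rate up to a constant and the local rate in its exponent, for every $k$.

Several tools come from earlier work. The reduction to a uniform difference of risks is the usual discrepancy argument, also used in [1]. Averages of Moreau envelopes underlie the proximal average [9], and perturbing an energy by the loss is the device of equilibrium propagation [10]. Decay of sensitivity is known for smooth optimization problems on graphs [11, 12]. We use a Caccioppoli cutoff for the nonsmooth case and combine it with Dudley's chaining. Our general lower bound is in the spirit of Feldman's packing construction [13]. The link between locally decodable codes and slow uniform convergence is due to Briët, Dvir and Gopi [14]. We implement the classical Reed–Muller decoder inside a total variation problem, using coordinate-by-coordinate random routing as in [15].

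Sec. 2 presents the setting and the upper bounds. Sec. 3 presents the lower bounds, and Sec. 4 concludes. The proofs are in the appendices.

## 2. Proposed Analysis

### 2.1. Notations

Products $\odot$, quotients and powers of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\operatorname{osc}=\sup-\inf$. A subscript $Q$ restricts a norm or an inner product to the entries located in $Q$. Distances in $\mathbb Z^k$ are $\ell_\infty$ distances. For $B_d>0$ and $0<\varepsilon\le B_w$, put

$$\mathbb B=[-B_d,B_d]^M,\qquad \mathbb W=[\varepsilon,B_w]^M.$$

For proper, closed and convex $R$, problem (1.1) has a unique solution. Its residual satisfies

$$a_R(Y,W):=Y-f_R(Y,W),\qquad W^2\odot a_R(Y,W)\in\partial R(f_R(Y,W)).\tag{2.1}$$

### 2.2. Source and target models

The sources are $R_1,\dots,R_T$ and the targets are $R_{T+1},\dots,R_{T+S}$. For a scalar or vector function $\varphi$ of a regularizer, let

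$$\Delta[\varphi(R)]=\frac1T\sum_{t=1}^T\varphi(R_t)-\frac1S\sum_{t=T+1}^{T+S}\varphi(R_t).$$

Let $\mathrm D$ be the joint law of $(Y,X)$, and let $\mathcal H$ be a class of weight functions. Write $f_R^h(Y)=f_R(Y,h(Y))$ and $\ell(Z,X)=\|Z-X\|^2/M$. The source and target risks are

$$\mathbf R_{tr}(h)=\frac1T\sum_{t=1}^T\mathbb E\,\ell(f^h_{R_t}(Y),X),\qquad \mathbf R_{te}(h)=\frac1S\sum_{t=T+1}^{T+S}\mathbb E\,\ell(f^h_{R_t}(Y),X).$$

Source $t$ receives $N_t$ pairs $(Y_{t,i},X_{t,i})$, all drawn independently from $\mathrm D$. DLW returns a minimizer $\hat h\in\mathcal H$ of

$$\hat{\mathbf R}_{tr}(h)=\sum_{t=1}^T\frac1{TN_t}\sum_{i=1}^{N_t}\ell(f^h_{R_t}(Y_{t,i}),X_{t,i}).$$

The training and generalization errors are

$$\mathbf E_{tr}=\mathbf R_{tr}(\hat h)-\min_{\mathcal H}\mathbf R_{tr},\qquad \mathbf E_g=\mathbf R_{te}(\hat h)-\min_{\mathcal H}\mathbf R_{te}.$$

As in [1], minima over $\mathcal H$ are taken to be attained and suprema over $\mathcal H$ to be measurable.

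### 2.3. Theoretical analysis

**Assumption 2.1.** $\mathrm D$ is supported on $\mathbb B\times\mathbb B$, and every $h\in\mathcal H$ takes values in $\mathbb W$.

**Assumption 2.2.** Every $R_t$ is proper, closed and convex. For all $X,Y\in\mathbb B$ and $W\in\mathbb W$,

$$\|a_{R_t}(Y,W)\|_\infty\le\rho,\qquad \|f_{R_t}(Y,W)-X\|_\infty\le\beta.$$

Such constants always exist, and one may take $\beta=2B_d+\rho$. If the restored images stay in $\mathbb B$, then $\rho=\beta=2B_d$ is admissible. If all subgradients have entries bounded by $\bar B_y$, as for total variation (TV) and the nuclear norm, then $\rho=\bar B_y/\varepsilon^2$ is admissible by (2.1).

#### 2.3.1. Training Error Estimation

This part follows the argument of [1], with a sharper stability estimate.

**Lemma 2.3.** *Under Assumption 2.2, for $Y\in\mathbb B$ and $W,W'\in\mathbb W$,*

$$\|f_{R_t}(Y,W)-f_{R_t}(Y,W')\|\le\frac{2\rho}{\varepsilon}\|W-W'\|.$$

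For bounded subgradients the constant is $2\bar B_y/\varepsilon^3$. The constant obtained in [1] for the surrogate is larger by the factor $B_w/\varepsilon$.

With independent standard Gaussian vectors $g_{t,i}\in\mathbb R^M$, define the empirical Gaussian complexity

$$\hat{\mathfrak G}(\mathcal H)=\mathbb E_g\sup_{h\in\mathcal H}\sum_{t,i}\frac{\langle g_{t,i},h(Y_{t,i})\rangle}{TN_t}.$$

**Theorem 2.4 (Training error).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*

$$\mathbf E_{tr}\le\mathcal E(\delta):=\frac{4\sqrt{2\pi}\,\beta\rho}{\varepsilon\sqrt M}\,\hat{\mathfrak G}(\mathcal H)+\frac{4\beta^2}{T}\sqrt{\sum_{t=1}^T\frac1{N_t}}\sqrt{\frac{\log(1/\delta)}2}.$$

#### 2.3.2. Generalization Error Estimation

We use two kinds of model divergence. The first compares the moments of the exact residuals entry by entry:

$$A_q^*(Y)=\frac1M\sup_{W\in\mathbb W}\big\|\Delta[a_R(Y,W)^q]\big\|_1,\qquad q=1,2.\tag{2.2}$$

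By (2.1), these are moments of scaled subgradients at the restored image.

The second compares optimal values. Let $\mathcal C$ be any compact set that contains $f^h_{R_t}(Y)$ for all $t$, all $h\in\mathcal H$ and almost every $Y$. Put

$$e_R(Y,W)=\min_{Z\in\mathcal C}\Big\{\tfrac12\|W\odot(Y-Z)\|^2+R(Z)\Big\},\qquad \Omega=\operatorname*{osc}_{Y\in\mathbb R^M,\ W>0}\Delta[e_R(Y,W)].$$

**Lemma 2.5.** *Under Assumptions 2.1 and 2.2, every $h\in\mathcal H$ satisfies*

$$|\mathbf R_{te}(h)-\mathbf R_{tr}(h)|\le\mathbb E\{4B_dA_1^*(Y)+A_2^*(Y)\}.$$

**Lemma 2.6.** *Under the same assumptions, every $h\in\mathcal H$ satisfies*

$$\Big|\sqrt{\mathbf R_{te}(h)}-\sqrt{\mathbf R_{tr}(h)}\Big|\le\frac{\sqrt\Omega}{\varepsilon\sqrt M}.$$

*If the regularizers are bounded on $\mathcal C$, then $\Omega\le\sum_{s,t}\pi_{st}\operatorname{osc}_{\mathcal C}(R_s-R_t)$ for every coupling $\pi$ of the uniform laws on the sources and the targets.*

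**Theorem 2.7 (Generalization error: exact minimizers).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*

$$\mathbf E_g\le\mathcal E(\delta)+\min\left\{\mathbb E\{8B_dA_1^*(Y)+2A_2^*(Y)\},\ \frac{4\beta\sqrt\Omega}{\varepsilon\sqrt M}\right\}.\tag{2.3}$$

**Remark 2.8.** Let $T=S=1$, $\beta=2B_d$ and $B_r=\sup_{\mathcal C}|R_1-R_2|$. Then $\Omega\le2B_r$, so the last term of (2.3) is at most $8B_d\sqrt{2B_r}/(\varepsilon\sqrt M)$. This is the divergence term in the single-model theorem of [1].

For several models, $\Omega$ detects cancellations that no pairing of sources with targets can detect. For example, let $M=2$ and let $\mathcal C$ be a square. The sources $0$ and $|Z(1)|+|Z(2)|$ and the targets $|Z(1)|$ and $|Z(2)|$ give $\Omega=0$.

**Remark 2.9.** The quantities (1.2) cannot replace (2.2), even for the surrogate. Let $M=2$ and $Y=X=0$, and let $\mathcal H$ consist of the constant weights $(1,2)$ and $(2,1)$. Take the sources $\pm Z(1)$ and the targets $\pm Z(2)$. These are linear, so the surrogate is exact, and $A_1=A_2=0$.

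The source risk is $\frac12W(1)^{-4}$ and the target risk is $\frac12W(2)^{-4}$. Hence $\mathbf E_g=15/32$ for all sample sizes, whereas the multi-model bound stated in [1] tends to zero. The reason is that a nonconstant weight cannot be factored out of a difference of squared norms.

We next estimate the divergence when the sources are sampled from a large family of targets. The difficulty is the supremum in (2.2): it runs over $M$ weights, and each entry of an exact residual may depend on all of them.

**Definition 2.10 (Local regularizer).** Let $V\subset\mathbb Z^k$ be finite, with $b$ channels at each site, so that $M=b|V|$. For an integer $r\ge0$, a regularizer is *$(r,\Lambda)$-local* if $R=\sum_{v\in V}R^v$, where each $R^v:\mathbb R^M\to\mathbb R$ is convex, is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, and depends only on the entries within distance $r$ of $v$.

Examples are isotropic, anisotropic and spectral TV, sums of convex Lipschitz functions of local filter responses, and sums of nuclear norms of patches of fixed size. Each may have arbitrary bounded, nonnegative, spatially varying coefficients. Color images have $k=2$ and $b=3$. Videos and hyperspectral cubes with arbitrarily many bands have $k=3$.

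With $\Lambda_0=(2r+1)^k\Lambda$, local regularizers satisfy Assumption 2.2 with $\rho=\Lambda_0/\varepsilon^2$.

**Lemma 2.11 (Locality of the minimizer).** *Let $R$ be $(r,\Lambda)$-local, let $\emptyset\ne Q\subset V$, and let $L\ge1$. Let $Q^+$ be the set of sites of $V$ within distance $L$ of $Q$. Suppose that $(Y,W),(Y',W')\in\mathbb B\times\mathbb W$ differ by at most $1/L$ in each entry located in $Q^+$, and arbitrarily elsewhere. Then*

$$\|f_R(Y,W)-f_R(Y',W')\|_Q\le\frac{C_0\sqrt{b|Q^+|}}{L},\qquad C_0=\frac{B_w^2+2B_w\rho+8r\Lambda_0}{\varepsilon^2}.$$

**Theorem 2.12 (Generalization error: sampled source models).** *Let the targets satisfy Assumption 2.2. Let $T\ge2$ sources be drawn independently and uniformly from the list of targets. Consider either of the following cases.*

*(a) There is no further assumption. Put $\psi=\min\{1,\sqrt{M/T}\}$. The constant $C$ below depends only on $B_d,\varepsilon,B_w,\rho$.*

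*(b) The targets are $(r,\Lambda)$-local. The constant $C$ below depends only on $B_d,\varepsilon,B_w,k,b,r,\Lambda$, and*

$$\psi=\begin{cases}T^{-1/2},&k=1,\\ T^{-1/2}(\log T)^{3/2},&k=2,\\ (T^{-1}\log T)^{1/k},&k\ge3.\end{cases}$$

*Then, with probability at least $1-\delta$ over the sources,*

$$8B_d\sup_{Y\in\mathbb B}A_1^*(Y)+2\sup_{Y\in\mathbb B}A_2^*(Y)\le C\left(\psi+\sqrt{\frac{\log(1/\delta)}T}\right).\tag{2.4}$$

*Consequently, under Assumption 2.1, with probability at least $1-2\delta$ over the sources and the independent training pairs,*

$$\mathbf E_g\le\mathcal E(\delta)+C\left(\psi+\sqrt{\frac{\log(1/\delta)}T}\right).\tag{2.5}$$

The event (2.4) involves neither $\mathrm D$ nor $\mathcal H$. The complexity of the network enters (2.5) only through $\mathcal E(\delta)$, the term controlled by the training images. In case (b), the number of source models sufficient for a given model divergence is the same at every resolution.

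## 3. Optimality Results

### 3.1. Setting of the lower bounds

In this section $B_d=\varepsilon=1$ and $B_w=2$, and the sources are sampled as in Theorem 2.12. A *learner* is any possibly randomized rule that knows $\mathrm D$ and $\mathcal H$, observes $R_1,\dots,R_T$, and returns some $\hat h\in\mathcal H$. DLW with any sample sizes is a learner. In all our examples $\mathrm D$ is a point mass, so DLW has zero training error.

A *weighted TV regularizer* on a box $V\subset\mathbb Z^k$ is

$$R(Z)=\sum_{\{u,v\}}\lambda_{uv}|Z(u)-Z(v)|,\qquad 0\le\lambda_{uv}\le1,\tag{3.1}$$

where the sum runs over the edges of the nearest-neighbor grid. It is $(1,2k)$-local with $b=1$.

The following form of Assouad's argument [16] reduces the lower bounds to explicit constructions.

**Lemma 3.1.** *Fix $Y,X\in\mathbb B$. Suppose that weights $W_\sigma\in\mathbb W$, $\sigma\in\{0,1\}^K$, and regularizers $R_{z,s}$, $z\in[K]$, $s\in\{0,1\}$, satisfy*

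$$\big|\ell(f_{R_{z,s}}(Y,W_\sigma),X)-c_{z,s}-\gamma_z\mathbf 1\{\sigma_z\ne s\}\big|\le\zeta\tag{3.2}$$

*for all $z,s,\sigma$, with constants $c_{z,s}$ and $\gamma_z\ge\gamma>0$. Let $\mathrm D$ be the point mass at $(Y,X)$, and let $\mathcal H$ consist of the constant maps $W_\sigma$. Then every learner has a target list, formed from the $R_{z,s}$, on which*

$$\mathbb E\,\mathbf E_g\ge\frac{\gamma}{16\lceil\sqrt{T/K}\,\rceil}-2\zeta.$$

### 3.2. Lower bounds for general and local models

**Theorem 3.2 (Optimality).** *There is an absolute constant $c>0$ with the following property. In each case below, there are $\mathrm D$ and $\mathcal H$ such that every learner has a target list of the stated kind on which the stated bound holds.*

*(a) For every even $M\ge16$ and every $T$, with convex targets satisfying Assumption 2.2 for $\rho=3$,*

$$\mathbb E\,\mathbf E_g\ge c\min\{1,\sqrt{M/T}\}.$$

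*(b) For every $k\ge1$ and every $T$, with weighted TV targets on a suitable box in $\mathbb Z^k$,*

$$\mathbb E\,\mathbf E_g\ge c\,T^{-1/2}.$$

*(c) For every $k\ge3$ and all sufficiently large $T$, with weighted TV targets on a suitable box in $\mathbb Z^k$,*

$$\mathbb E\,\mathbf E_g\ge T^{-1/k}\exp\big(-C_k\sqrt{\log T\log\log T}\big),$$

*where $C_k$ depends only on $k$.*

By Theorems 2.12 and 3.2, the worst-case cost of transfer between local models is $T^{-1/\max\{2,k\}+o(1)}$, and DLW attains it.

### 3.3. Discussions

One could repair the surrogate bound by using entrywise moments $M^{-1}\|\Delta[g_R^q]\|_1$, $q=1,2$, for fixed choices $g_R\in\partial R(Y)$. When the subgradients have bounded entries, each coordinate of $\Delta[g_R^q]$ is a centered average of $T$ independent bounded variables. These moments therefore have expectation $O(T^{-1/2})$ for all $k$ and $M$.

Theorem 3.2(c) shows that no fixed multiple of them bounds the transfer error of the exact minimizers. For $k\ge3$, the one-step approximation predicts the wrong exponent.

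## 4. Conclusions

We have bounded the generalization error of DLW for exact minimizers and arbitrary lists of convex source and target models. For sampled sources, we have found the optimal rate for general regularizers and the optimal exponent for local ones.

Several limitations remain. The local upper and lower bounds differ by a logarithmic factor for $k=2$ and by a factor $T^{o(1)}$ for $k\ge3$. The lower bounds are worst-case statements and use spatially varying regularizers, so smaller families of models or networks may admit faster rates. The nuclear norm of the whole image is covered by Theorems 2.7 and 2.12(a), but it is not local with a fixed range. Finally, our divergences, like those of [1], are symmetric in the sources and the targets.

## Appendix A. Proofs of Lemmas and Theorems

Besides symmetrization, we use the following standard results [16, 17].

- *McDiarmid.* If a function of independent variables changes by at most $c_i$ when its $i$-th variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $(\frac12\sum_ic_i^2\log(1/\delta))^{1/2}$.
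- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(G_h-G_{h'})^2\le\mathbb E(G'_h-G'_{h'})^2$ for all $h,h'$, then $\mathbb E\sup G_h\le\mathbb E\sup G'_h$.
- *Maximal inequality.* For $\mathcal N$ functions bounded in absolute value by $c$, the expected largest deviation of an average of $T$ independent samples from its mean is at most $c\sqrt{2\log(2\mathcal N)/T}$.
- *Pinsker.* The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *Varshamov–Gilbert.* For $m\ge8$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ words with pairwise Hamming distances at least $m/8$.

**Proof of Lemma 2.3.** Let $a,a'$ be the two residuals. By (2.1) and monotonicity of the subdifferential,

$$\langle W^2\odot a-W'^2\odot a',\,a-a'\rangle\le0.$$

Put $U=\max\{W,W'\}$ entrywise. Let $\tilde a(i)=a'(i)$ where $W(i)\ge W'(i)$, and $\tilde a(i)=a(i)$ elsewhere. Then

$$W^2\odot a-W'^2\odot a'=U^2\odot(a-a')+(W^2-W'^2)\odot\tilde a.$$

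Since $|W^2-W'^2|\le2U\odot|W-W'|$ and $\|\tilde a\|_\infty\le\rho$, we obtain

$$\|U\odot(a-a')\|^2\le2\rho\,\|W-W'\|\,\|U\odot(a-a')\|.$$

The claim follows from $U\ge\varepsilon$. ∎

**Proof of Theorem 2.4.** Let $h^*$ minimize $\mathbf R_{tr}$, and put

$$\Phi=\sup_{h\in\mathcal H}(\mathbf R_{tr}-\hat{\mathbf R}_{tr})(h)-(\mathbf R_{tr}-\hat{\mathbf R}_{tr})(h^*).$$

Then $\mathbf E_{tr}\le\Phi$. Let $\ell_{t,i}(h)\in[0,\beta^2]$ be the loss on the pair $(t,i)$. With independent random signs $\epsilon_{t,i}$, set

$$\hat{\mathfrak R}=\mathbb E_\epsilon\sup_h\sum_{t,i}\frac{\epsilon_{t,i}\,\ell_{t,i}(h)}{TN_t}.$$

Symmetrization gives $\mathbb E(\Phi-2\hat{\mathfrak R})\le0$. Replacing the pair $(t,i)$ changes $\Phi$ by at most $2\beta^2/(TN_t)$ and $\hat{\mathfrak R}$ by at most $\beta^2/(TN_t)$. By McDiarmid's inequality, with probability at least $1-\delta$, the quantity $\Phi-2\hat{\mathfrak R}$ is at most the second term of $\mathcal E(\delta)$.

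By Jensen's inequality, $\hat{\mathfrak R}$ is at most $\sqrt{\pi/2}$ times the same expression with standard Gaussian variables in place of the signs. Lemma 2.3 gives

$$|\ell_{t,i}(h)-\ell_{t,i}(h')|\le\frac{2\beta}{\sqrt M}\cdot\frac{2\rho}\varepsilon\,\|h(Y_{t,i})-h'(Y_{t,i})\|.$$

The Sudakov–Fernique inequality now bounds $2\hat{\mathfrak R}$ by the first term of $\mathcal E(\delta)$. ∎

**Proof of Lemma 2.5.** With $a_R=a_R(Y,h(Y))$, we have

$$\|f_R^h(Y)-X\|^2=\|Y-X\|^2-2\langle Y-X,a_R\rangle+\sum_ia_R(i)^2.$$

Applying $\Delta$ removes the first term. Now use $\|Y-X\|_\infty\le2B_d$, divide by $M$, and take expectations. ∎

**Proof of Lemma 2.6.** 1) Fix $Y$, $X$ and $W=h(Y)$. Let $F_R$ be the objective in (1.1), let $f\in\mathcal C$ be its minimizer, and put $d_R=\|f-X\|^2$. For $u>0$, define

$$v_R(u)=\min_{Z\in\mathcal C}\Big\{F_R(Z)+\frac{\varepsilon^2(u-1)}2\|Z-X\|^2\Big\}.$$

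Thus $v_R(1)=F_R(f)$. Strong convexity gives $F_R(Z)\ge F_R(f)+\frac{\varepsilon^2}2\|Z-f\|^2$. Moreover,

$$\min_{Z\in\mathbb R^M}\big\{\|Z-f\|^2+(u-1)\|Z-X\|^2\big\}=(1-u^{-1})\,d_R.$$

These two facts give the lower bound below, and the choice $Z=f$ gives the upper bound:

$$\frac{\varepsilon^2}2(1-u^{-1})\,d_R\le v_R(u)-v_R(1)\le\frac{\varepsilon^2}2(u-1)\,d_R.$$

Combining these inequalities at $u$ and at $1/u$ yields

$$\varepsilon^2(1-u^{-1})\,d_R\le v_R(u)-v_R(1/u)\le\varepsilon^2(u-1)\,d_R.\tag{A.1}$$

2) Put $\tau=\varepsilon^2(u-1)>-\varepsilon^2$ and

$$W_u=\sqrt{W^2+\tau},\qquad Y_u=\frac{W^2\odot Y+\tau X}{W^2+\tau}.$$

Completing the square shows that $v_R(u)-e_R(Y_u,W_u)$ does not depend on $R$. Hence $|\Delta[v_R(u)-v_R(1/u)]|\le\Omega$.

Apply the lower bound in (A.1) to the targets and the upper bound to the sources. After taking expectations, we get

$$(1-u^{-1})\,\mathbf R_{te}(h)-(u-1)\,\mathbf R_{tr}(h)\le\frac\Omega{M\varepsilon^2}.$$

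The supremum of the left side over $u>0$ is $\big(\sqrt{\mathbf R_{te}(h)}-\sqrt{\mathbf R_{tr}(h)}\big)^2$. This proves the first claim.

3) At every $(Y,W)$ we have $\inf_{\mathcal C}(R_s-R_t)\le e_{R_s}-e_{R_t}\le\sup_{\mathcal C}(R_s-R_t)$. The second claim follows because $\Delta[e_R]=\sum_{s,t}\pi_{st}(e_{R_s}-e_{R_t})$. ∎

**Proof of Theorem 2.7.** The definitions give $\mathbf E_g\le\mathbf E_{tr}+2\sup_h|\mathbf R_{te}(h)-\mathbf R_{tr}(h)|$. Apply Theorem 2.4 and Lemmas 2.5 and 2.6, noting that $\sqrt{\mathbf R_{te}(h)}+\sqrt{\mathbf R_{tr}(h)}\le2\beta$. ∎

**Proof of Lemma 2.11.** Let $f,f'$ be the two minimizers and put $\xi=f-f'$. The subdifferential sum rule provides $g_v\in\partial R^v(f)$ and $g_v'\in\partial R^v(f')$ such that

$$W^2\odot(Y-f)=\sum_vg_v,\qquad W'^2\odot(Y'-f')=\sum_vg'_v.$$

Both $g_v$ and $g'_v$ are supported within distance $r$ of $v$ and have $\ell_1$ norm at most $\Lambda$. Therefore $\sum_v|g_v(i)-g'_v(i)|\le2\Lambda_0$ for each entry $i$. Subtracting the two equations gives

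$$W^2\odot\xi+\sum_v(g_v-g_v')=\omega:=W^2\odot(Y-Y')+(W^2-W'^2)\odot(Y'-f').\tag{A.2}$$

On $Q^+$, the entries of $\omega$ are bounded by $(B_w^2+2B_w\rho)/L$.

Define the cutoff $\eta(u)=\max\{0,1-\operatorname{dist}(u,Q)/L\}$, with the same value on all channels of a site. It equals $1$ on $Q$, vanishes outside $Q^+$, and is $(1/L)$-Lipschitz. Let $\eta_v$ be its minimum over the sites within distance $r$ of $v$. At each such site $u$,

$$0\le\eta(u)^2-\eta_v^2\le\frac{4r}L\,\eta(u).$$

Convexity of $R^v$ gives $\eta_v^2\langle g_v-g'_v,\xi\rangle\ge0$. Consequently,

$$-\sum_v\langle g_v-g'_v,\eta^2\odot\xi\rangle\le\frac{4r}L\sum_v\sum_i|g_v(i)-g_v'(i)|\,\eta(i)|\xi(i)|\le\frac{8r\Lambda_0}L\|\eta\odot\xi\|_1.$$

Taking the inner product of (A.2) with $\eta^2\odot\xi$, we find

$$\|\eta\odot\xi\|^2\le\frac{C_0}L\|\eta\odot\xi\|_1\le\frac{C_0\sqrt{b|Q^+|}}L\|\eta\odot\xi\|.$$

Since $\eta=1$ on $Q$, the lemma follows. ∎

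**Proof of Theorem 2.12.** We first bound the expected divergence in case (b), then in case (a), and finally apply concentration. The constant $C$ may change from line to line.

1) Fix $q\in\{1,2\}$. Lemma 2.11 and the Cauchy–Schwarz inequality imply, under the hypotheses of that lemma,

$$\big\|a_R(Y,W)^q-a_R(Y',W')^q\big\|_{1,Q}\le\max\{1,2\rho\}\,(C_0+1)\frac{b|Q^+|}L.\tag{A.3}$$

Let $\theta=(Y,W,\sigma)$ range over $\mathbb B\times\mathbb W\times\{\pm1\}^M$, and put $F_\theta(R)=\langle\sigma,a_R(Y,W)^q\rangle$. Then

$$M\sup_YA_q^*(Y)=\sup_\theta\Delta[F_\theta(R)].$$

2) For $j\ge0$, let $\mathcal Q_j$ be the partition of $V$ by the dyadic cubes of side $L=2^j$. A cell $Q\in\mathcal Q_j$ carries its level, and $Q^+$ is defined with this $L$. We have $|Q^+|\le(3L)^k$. Each site belongs to at most $3^k$ of the sets $Q^+$, so

$$\sum_{Q\in\mathcal Q_j}|Q^+|\le3^k|V|.\tag{A.4}$$

Define $\Pi_Q(Y,W)\in\mathbb B\times\mathbb W$ as follows. On $Q^+$, round the entries of $Y$ down to $-B_d+L^{-1}\mathbb Z$ and those of $W$ down to $\varepsilon+L^{-1}\mathbb Z$. Outside $Q^+$, replace them by $0$ and $\varepsilon$, respectively. Put

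$$F_{\theta,Q}(R)=\big\langle\sigma,a_R(\Pi_Q(Y,W))^q\big\rangle_Q.$$

By (A.3),

$$\big|F_{\theta,Q}(R)-\langle\sigma,a_R(Y,W)^q\rangle_Q\big|\le C|Q^+|2^{-j}.\tag{A.5}$$

3) For $Q\in\mathcal Q_0$, let $U_{\theta,Q}=F_{\theta,Q}$. For $j\ge1$ and $Q\in\mathcal Q_j$, let

$$U_{\theta,Q}=F_{\theta,Q}-\sum_{Q'\in\mathcal Q_{j-1},\ Q'\subset Q}F_{\theta,Q'}.$$

Telescoping, (A.4) and (A.5) give, for every $J\ge0$,

$$\Big|F_\theta(R)-\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}U_{\theta,Q}(R)\Big|\le CM2^{-J}.\tag{A.6}$$

A cell $Q$ has at most $2^k$ children $Q'$, and each satisfies $Q'^+\subset Q^+$. Thus (A.5) gives $|U_{\theta,Q}|\le C|Q^+|2^{-j}$ for $j\ge1$. For $j=0$, the same bound follows from $\|a_R\|_\infty\le\rho$.

As a function of $R$, the increment $U_{\theta,Q}$ is determined by the signs on $Q$ and by the rounded pairs of $Q$ and its children. As $\theta$ varies, it therefore ranges over a deterministic family of at most $\exp(C2^{jk}(j+1))$ functions. The target average is the mean of a sampled source, so the maximal inequality gives

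$$\mathbb E\sup_\theta\big|\Delta[U_{\theta,Q}(R)]\big|\le C|Q^+|\,2^{-j}\sqrt{\frac{2^{jk}(j+1)}T}.$$

Summing with (A.4) and (A.6), we obtain

$$\mathbb E\sup_YA_q^*(Y)\le C2^{-J}+\frac C{\sqrt T}\sum_{j=0}^J2^{j(k/2-1)}\sqrt{j+1}.$$

For $k=1$, let $J\to\infty$. For $k=2$, take $J=\lceil\frac12\log_2T\rceil$. For $k\ge3$, take $J=\lfloor\frac1k\log_2(T/\log T)\rfloor$. In each case the right side is at most $C\psi$.

4) In case (a), equation (A.2) holds with one pair of subgradients of $R$ in place of the sum. Its inner product with $\xi$ gives $\varepsilon^2\|\xi\|\le\|\omega\|$. Hence rounding all entries of $(Y,W)$ at mesh $2^{-j}$ changes $a_R^q$ by at most $CM2^{-j}$ in $\ell_1$.

Repeat steps 2) and 3) with a single cell, containing all $M$ entries, at every level. The increments at level $j$ are bounded by $CM2^{-j}$ and form a family of at most $\exp(CM(j+1))$ functions. Therefore

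$$\mathbb E\sup_YA_q^*(Y)\le C\sum_{j\ge0}2^{-j}\sqrt{M(j+1)/T}\le C\sqrt{M/T}.$$

Also $A_q^*\le2\rho^q$, so the expectation is again at most $C\psi$.

5) Replacing one source changes the left side of (2.4) by at most $(16B_d\rho+2\rho^2)/T$. McDiarmid's inequality proves (2.4). Applying Theorem 2.7 conditionally on the sources gives (2.5). ∎

**Proof of Lemma 3.1.** Put $n=4\lceil\sqrt{T/K}\,\rceil$. For $\tau\in\{0,1\}^K$, form the target list containing, for each $z$, exactly $n+1$ copies of $R_{z,\tau_z}$ and $n-1$ copies of $R_{z,1-\tau_z}$. If the learner returns $W_{\hat\sigma}$, comparison with $W_\tau$ and (3.2) give

$$\mathbf E_g\ge\frac\gamma{nK}\sum_z\mathbf 1\{\hat\sigma_z\ne\tau_z\}-2\zeta.$$

We may reveal the labels $(z,s)$ of the sampled sources to the learner. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of these labels is

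$$\frac T{nK}\log\frac{n+1}{n-1}\le\frac{4T}{n^2K}\le\frac14.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\tau$, it follows that $\mathbb P(\hat\sigma_z\ne\tau_z)\ge1/4$ for every $z$. The average over $\tau$ of $\mathbb E\,\mathbf E_g$ is thus at least $\gamma/(4n)-2\zeta$, and some $\tau$ attains at least the average. ∎

**Proof of Theorem 3.2(a).** Let $K=\lfloor M/16\rfloor$ and $Y=X=0$. Choose $2^K$ binary words of length $M/2$ with pairwise distances at least $M/16$, and index them by $\sigma\in\{0,1\}^K$. Obtain $W_\sigma$ by replacing each $0$ by the pair $(1,2)$ and each $1$ by the pair $(2,1)$. Then

$$\langle W_\sigma,1/W_\sigma\rangle=M,\qquad\langle W_\sigma,1/W_{\sigma'}\rangle\ge\tfrac{33}{32}M\quad(\sigma'\ne\sigma).$$

Given $(z,s)$, put $t_\sigma=1+\frac1{32}\mathbf 1\{\sigma_z\ne s\}$ and $P_\sigma=t_\sigma/W_\sigma$. Let $R_{z,s}$ be zero on the convex hull of the points $P_\sigma$ and $+\infty$ elsewhere. The hull lies in $[0,33/32]^M$, so $\rho=3$ is admissible. For $\sigma'\ne\sigma$,

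$$\langle W_\sigma^2\odot P_\sigma,\,P_{\sigma'}-P_\sigma\rangle\ge t_\sigma\big(\tfrac{33}{32}t_{\sigma'}-t_\sigma\big)M\ge0.$$

This is the optimality condition on the hull, so $f_{R_{z,s}}(0,W_\sigma)=P_\sigma$. The loss is $\frac58t_\sigma^2$. Hence (3.2) holds with $\zeta=0$ and $\gamma=1/32$, and Lemma 3.1 applies. ∎

**Proof of Theorem 3.2(b).** Take four pixels in a row, $Y=X=(0,1,0,1)$ and $K=1$. Set

$$R_{1,0}=\tfrac14|Z(1)-Z(2)|,\quad R_{1,1}=\tfrac14|Z(3)-Z(4)|,\quad W_0=(2,2,1,1),\quad W_1=(1,1,2,2).$$

If the penalized pair has weight $w\in\{1,2\}$, each of its entries moves by $1/(4w^2)$, and the loss is $1/(32w^4)$. Thus Lemma 3.1 applies with $\zeta=0$ and $\gamma=15/512$. ∎

## Appendix B. Details on the Total Variation Models

**Proof of Theorem 3.2(c).** The weights will store a codeword, and the loss of each TV model will reveal one bit of the encoded message. Let $p$ be a prime and $\mu\ge14$ an integer, both chosen in step 6). Put

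$$m=k\mu,\qquad n=p^\mu,\qquad L=(k+1)n.$$

Identify $\mathbb F_p^m$ with $\{0,\dots,n-1\}^k$ through any bijection.

1) *The code.* The functions $\mathbb F_p^m\to\mathbb F_p$ given by polynomials of total degree at most $p-2$ form a vector space of dimension

$$K=\binom{m+p-2}m\ge(p/m)^m.$$

Choose a set $I$ of $K$ points on which these functions take arbitrary prescribed values. For each $\sigma\in\{0,1\}^I$, let $P_\sigma$ be the function in this space with $P_\sigma(z)=\sigma_z$ for $z\in I$.

We have $\sum_{t\in\mathbb F_p}t^i=0$ for $0\le i\le p-2$, so $P_\sigma$ sums to zero on every affine line. Regard its values as integers in $\{0,\dots,p-1\}$. For $z\in I$ and $d\in\mathbb F_p^m\setminus\{0\}$, it follows that

$$\Sigma:=\sum_{t=1}^{p-1}P_\sigma(z+td)\quad\text{satisfies}\quad0\le\Sigma\le(p-1)^2,\qquad\Sigma\equiv-\sigma_z\pmod p.\tag{B.1}$$

2) *Circuits.* A *block* is the box $\{0,\dots,L-1\}^{k-1}\times\{0,\dots,2L-1\}$. Its lower half $\{0,\dots,L-1\}^k$ is divided into cells $(k+1)c+\{0,\dots,k\}^k$, indexed by $c\in\{0,\dots,n-1\}^k$. For $0\le i\le k$, put

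$$o_i(c)=(k+1)c+(i,\dots,i).$$

We call $o_0(c)$ a *storage pixel*. For $i\in[k]$, we define two sets.

- The *track* $\mathsf T_i(c)$ is the line of $L$ pixels in the lower half that passes through $o_i(c)$ in direction $i$. It does not depend on $c_i$.
- The *link* $\mathsf L_i(c)$ is a fixed shortest grid path from $o_{i-1}(c)$ to $o_i(c)$. Its $k+1$ pixels lie in cell $c$, and all their coordinates have residues in $\{i-1,i\}$ modulo $k+1$.

Distinct tracks are disjoint. This is clear for parallel tracks. For directions $i\ne j$, there is a third coordinate because $k\ge3$, and its residue is $i$ on one track and $j$ on the other. No track contains a storage pixel.

Fix $z\in I$. Choose a direction $d\ne0$ and a vector $u\in\{0,\dots,n-1\}^{k-1}$. For a cell index $c$, write $c^{(i)}=(u_1,\dots,u_{i-1},c_i,\dots,c_k)$. Define the *circuit*

$$A=\bigcup_{c\in\{z+td:\ 1\le t\le p-1\}}\ \bigcup_{i=1}^k\big(\mathsf T_i(c^{(i)})\cup\mathsf L_i(c^{(i)})\big).$$

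For $i<k$ we have $\mathsf T_i(c^{(i)})=\mathsf T_i(c^{(i+1)})$, so the links join consecutive tracks. The last track $\mathsf T_k(c^{(k)})$ depends only on $u$, and we call it the *spine*. Thus $A$ is connected. Its storage pixels are exactly the $p-1$ pixels $o_0(z+td)$, and

$$L\le|A|\le2k(p-1)L.\tag{B.2}$$

The *tail* of $A$ is the continuation of its spine through the upper half of the block. It has $L$ pixels.

Two circuits with no common track are disjoint. To see this, suppose that they share a pixel $x$ in cell $c$. Since distinct tracks are disjoint, $x$ lies on a link of one circuit. That circuit then uses $\mathsf T_j(c)$ for every nonzero residue $j$ among the coordinates of $x$. If $x$ has a nonzero residue, the other circuit uses at least one of these tracks, whether it contains $x$ on a track or on a link. If all residues are zero, both circuits use $\mathsf T_1(c)$. Either case is a contradiction. The two tails are also disjoint, because the spines differ.

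3) *Many disjoint circuits.* Choose $d$ and $u$ independently and uniformly. For fixed $t\ne0$, the point $c=z+td$ takes each value with probability at most $2n^{-k}$. The track $\mathsf T_i(c^{(i)})$ is specified by $(u_1,\dots,u_{i-1},c_{i+1},\dots,c_k)$, so it equals a given track with probability at most $2n^{1-k}$. The random circuit therefore uses a given track with probability at most $2pn^{1-k}$.

Each circuit uses at most $kp$ tracks. As long as fewer than $n^{k-1}/(2kp^2)$ circuits have been selected, a random circuit avoids all their tracks with positive probability. Hence, for every $z\in I$, there is a family $\mathcal A_z$ of

$$\nu=\Big\lceil\frac{n^{k-1}}{2kp^2}\Big\rceil$$

pairwise disjoint circuits with pairwise disjoint tails. For each circuit, put

$$\kappa_A=\frac L{2p^2(|A|+L)}.$$

By (B.2),

$$\frac1{4kp^3}\le\kappa_A\le\frac1{4p^2}.\tag{B.3}$$

4) *Images, weights and regularizers.* For $s\in\{0,1\}$, let $\chi_s(x)=\mathbf 1\{x\not\equiv-s\bmod p\}$. On the integers $0\le x\le p^2$, we can write

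$$\chi_s(x)=\chi_s(0)+\sum_{j=1}^{p^2}\theta_{j,s}\min\{j,x\},\qquad|\theta_{j,s}|\le2.\tag{B.4}$$

Indeed, let $\delta_j=\chi_s(j)-\chi_s(j-1)$ for $j\in[p^2]$, let $\delta_{p^2+1}=0$, and take $\theta_{j,s}=\delta_j-\delta_{j+1}$. Both sides of (B.4) then have the same initial value and the same increments.

Let $V$ be the box formed by placing $2p^2$ blocks side by side, indexed by $(j,s)\in[p^2]\times\{0,1\}$. Thus $M=4p^2L^k$. In block $(j,s)$, define the data as follows.

- $Y=1/(2p)$ at the storage pixels, and $Y=0$ elsewhere.
- $X=0$ on the lower half, and $X=-\theta_{j,s}/2$ on the upper half.
- $W_\sigma^2=1+P_\sigma(c)/p$ at $o_0(c)$, and $W_\sigma=1$ elsewhere.

Then $Y,X\in\mathbb B$ and $W_\sigma\in\mathbb W$.

The regularizer $R_{z,s}$ has the form (3.1), with the following coefficients. In each block $(j,s)$, $j\in[p^2]$, and for each $A\in\mathcal A_z$, assign coefficient $1$ to the edges of a spanning tree of $A$ and to the edges within its tail. To the edge joining the spine to the tail, assign

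$$\lambda_{A,j}=\kappa_A\big(p(p-1)+j\big)\le\tfrac12.$$

All other coefficients are zero.

5) *The exact minimizer.* Problem (1.1) for $R_{z,s}$ separates over the connected components of the edges with positive coefficient. At an isolated pixel the solution equals $Y$, so the error there does not depend on $\sigma$.

Consider a circuit $A$ and its tail in block $(j,s)$. Let $\Sigma$ be given by (B.1) for the direction of $A$. Put

$$F=\sum_{x\in A}W_\sigma(x)^2Y(x)=\frac{p(p-1)+\Sigma}{2p^2}\le1,\qquad w=\sum_{x\in A}W_\sigma(x)^2=|A|+\frac\Sigma p,$$

and let

$$\phi=\min\Big\{\lambda_{A,j},\ \frac{LF}{w+L}\Big\}.$$

We claim that the minimizer $f$ equals $\alpha=(F-\phi)/w$ on $A$ and $\alpha'=\phi/L$ on the tail.

The component is a tree. On a tree, the optimality condition (2.1) has two parts. First, the entries of $W_\sigma^2\odot(Y-f)$ must sum to zero. Second, for each edge $\{x,x'\}$, their sum over the side containing $x$ must lie in $\lambda_{xx'}\,\partial|\cdot|(f(x)-f(x'))$. The total sum is $F-w\alpha-L\alpha'=0$. There are three kinds of edges to check.

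- For an edge inside $A$, use the side not containing the tail. Its sum is a difference of two numbers in $[0,F]$, so it lies in $[-1,1]$.
- For an edge inside the tail, use the side not containing $A$. Its sum lies in $[-\phi,0]\subset[-1,1]$.
- For the joining edge, the sum over $A$ is $\phi\in[0,\lambda_{A,j}]$. If $\phi=LF/(w+L)$, then $\alpha=\alpha'$. Otherwise $\phi=\lambda_{A,j}$ and $\alpha>\alpha'$.

This proves the claim.

The squared error on the component is

$$|A|\alpha^2+L\Big(\alpha'+\frac{\theta_{j,s}}2\Big)^2=\frac{L\theta_{j,s}^2}4+\theta_{j,s}\phi+\big(|A|\alpha^2+L\alpha'^2\big).$$

Since $w\ge|A|\ge L$, the last bracket is at most $((F-\phi)^2+\phi^2)/L\le1/L$. Since $0\le w-|A|\le p$, we also have

$$\Big|\frac{LF}{w+L}-\kappa_A\big(p(p-1)+\Sigma\big)\Big|=\Big|\frac{LF}{w+L}-\frac{LF}{|A|+L}\Big|\le\frac p{4L}.$$

Hence $\phi$ differs from $\kappa_A\big(p(p-1)+\min\{j,\Sigma\}\big)$ by at most $p/(4L)$. Up to a constant independent of $\sigma$ and an error of at most $p/L$, the squared error on the component is therefore $\kappa_A\theta_{j,s}\min\{j,\Sigma\}$.

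Now sum over $j\in[p^2]$. By (B.4) and (B.1), the copies of $A$ together contribute

$$\kappa_A\,\chi_s(\Sigma)=\kappa_A\mathbf 1\{\sigma_z\ne s\},$$

up to a constant independent of $\sigma$ and an error of at most $p^3/L$. Sum over $A\in\mathcal A_z$ and divide by $M$. By (B.3), condition (3.2) holds with

$$\gamma_z=\frac1M\sum_{A\in\mathcal A_z}\kappa_A,\qquad\gamma=\frac\nu{4kp^3M},\qquad\zeta=\frac{\nu p^3}{LM}.$$

6) *Choice of parameters.* Since $\mu\ge14$, we have

$$\frac\zeta\gamma=\frac{4kp^6}L\le4p^{6-\mu}\le\frac1{64},\qquad\gamma\ge\frac1{32k^2(k+1)^k\,p^{\mu+7}}.$$

For large $T$, take $\mu=\lceil\sqrt{\log T/\log\log T}\,\rceil$. By Bertrand's postulate, there is a prime $p$ with $mT^{1/m}\le p\le2mT^{1/m}$. Then $K\ge T$, and Lemma 3.1 gives

$$\mathbb E\,\mathbf E_g\ge\frac\gamma{16}-2\zeta\ge\frac\gamma{32}.$$

Finally, since $m=k\mu$,

$$p^{\mu+7}\le(2m)^{\mu+7}\,T^{1/k+7/m}\le T^{1/k}\exp\big(C_k\sqrt{\log T\log\log T}\big).$$

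Enlarging $C_k$ to absorb the remaining constant factor completes the proof. ∎

## References

[1] X. Rui, X. Cao, X. Zhao, D. Meng and M. K. Ng, *A data-driven loss weighting scheme across heterogeneous tasks for image denoising*, arXiv:2301.06081.

[2] J. Chirinos Rodriguez, E. De Vito, C. Molinari, L. Rosasco and S. Villa, *On learning the optimal regularization parameter in inverse problems*, arXiv:2311.15845.

[3] G. S. Alberti, E. De Vito, T. Helin, M. Lassas, L. Ratti and M. Santacesaria, *Learning sparsity-promoting regularizers for linear inverse problems*, arXiv:2412.16031.

[4] J. Baxter, *A model of inductive bias learning*, J. Artificial Intelligence Res., 12 (2000).

[5] A. Maurer, M. Pontil and B. Romera-Paredes, *The benefit of multitask representation learning*, J. Mach. Learn. Res., 17 (2016).

[6] T. Q. Le, A. T. Nguyen and V. A. Nguyen, *Provably data-driven multiple hyper-parameter tuning with structured loss function*, arXiv:2602.02406.

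[7] A. T. Nguyen and V. A. Nguyen, *Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function*, arXiv:2608.17343.

[8] J. Liao, L. Shen and Y. Xu, *Oracle supervision transfers for hyperparameter prediction in model-based image denoising*, arXiv:2605.20479.

[9] H. H. Bauschke, R. Goebel, Y. Lucet and X. Wang, *The proximal average: basic theory*, SIAM J. Optim., 19 (2008).

[10] B. Scellier and Y. Bengio, *Equilibrium propagation: bridging the gap between energy-based models and backpropagation*, Front. Comput. Neurosci., 11 (2017).

[11] P. Rebeschini and S. Tatikonda, *Locality in network optimization*, arXiv:1509.06246.

[12] S. Shin, M. Anitescu and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, arXiv:2101.03067.

[13] V. Feldman, *Generalization of ERM in stochastic convex optimization: the dimension strikes back*, Advances in Neural Information Processing Systems, 2016.

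[14] J. Briët, Z. Dvir and S. Gopi, *Outlaw distributions and locally decodable codes*, arXiv:1609.06355.

[15] L. G. Valiant and G. J. Brebner, *Universal schemes for parallel communication*, ACM Symposium on Theory of Computing, 1981.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.
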